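# A short proof of the tracking estimate for Langevin schemes with stationary data streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barkhagen, Chau, Moulines, Rásonyi, Sabanis and Zhang compared a stochastic gradient Langevin scheme driven by conditionally L-mixing data with its averaged version. For small step sizes $\lambda$, they bounded the $L^2$ distance between the two by $C\sqrt{\lambda}|\ln\lambda|^{3/2}$, uniformly in time. We give an elementary proof, which also removes the logarithm. We assume that the updating function is jointly Lipschitz, that its mean is the gradient of a strongly convex function, and that the data are a stationary function of i.i.d. innovations with summable $L^2$ mixing coefficients. The proof expands one square and telescopes one sum. It needs no restarted processes, no maximal inequality and no moment estimates for the iterates.

## 1 Introduction

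Let $U:\mathbb{R}^d\to\mathbb{R}_+$ be continuously differentiable, and let $\pi$ be the probability law with density proportional to $e^{-U}$. The Langevin algorithm samples approximately from $\pi$ using $h:=\nabla U$. Theorem 2.5 of [1] estimates the error made when $h$ is replaced by unbiased observations computed from dependent data. The purpose of this note is to prove that theorem simply.

The idea is as follows. The noisy and the exact scheme share their Gaussian terms, so their difference moves by only $O(\lambda)$ per step. We write the difference as a sum of its past increments. The increment from $j$ steps ago is almost uncorrelated with the present observation error, up to the $j$th mixing coefficient and a small drift. Summing over $j$ controls the only troublesome term in the usual mean-square computation.

## 2 Main results

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, $\|Z\|_2:=E^{1/2}|Z|^2$, and $\mathbb{N}:=\{0,1,\ldots\}$.

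The data form a stationary $\mathbb{R}^m$-valued process $(X_t)_{t\in\mathbb{Z}}$. The function $H:\mathbb{R}^d\times\mathbb{R}^m\to\mathbb{R}^d$ satisfies $EH(\theta,X_0)=h(\theta)$ for all $\theta$. The initial value $\theta_0$, the data and the i.i.d. standard Gaussian sequence $(\xi_t)_{t\ge1}$ are independent. For $\lambda>0$, both of the following schemes start from $\theta_0$:

$$\theta^\lambda_{t+1}:=\theta^\lambda_t-\lambda H(\theta^\lambda_t,X_{t+1})+\sqrt{2\lambda}\,\xi_{t+1},\tag{1}$$

$$\overline\theta^\lambda_{t+1}:=\overline\theta^\lambda_t-\lambda h(\overline\theta^\lambda_t)+\sqrt{2\lambda}\,\xi_{t+1}.\tag{2}$$

**Assumption 2.1.** *We have $X_0\in L^2$ and, for some $L>0$ and all $\theta,\theta',x,x'$,*

$$|H(\theta,x)-H(\theta',x')|\le L\big(|\theta-\theta'|+|x-x'|\big).$$

**Assumption 2.2.** *For some $\mu>0$ and all $\theta,\theta'$,*

$$\langle\theta-\theta',h(\theta)-h(\theta')\rangle\ge\mu|\theta-\theta'|^2.$$

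Since $h$ is $L$-Lipschitz, $\mu\le L$. The condition imposed in [1] is

$$\langle\theta-\theta',H(\theta,x)-H(\theta',x)\rangle\ge a(x)\big[|\theta-\theta'|^2+|H(\theta,x)-H(\theta',x)|^2\big],\tag{3}$$

with $a\ge0$ and $Ea(X_0)>0$. Taking expectations gives Assumption 2.2 with $\mu=Ea(X_0)$. We therefore cover every such function $a(\cdot)$, whereas [1] goes on to take it constant.

**Assumption 2.3.** *There are i.i.d. random variables $(\varepsilon_i)_{i\in\mathbb{Z}}$ with values in a Polish space, and a measurable function $g$, such that $X_t=g(\varepsilon_t,\varepsilon_{t-1},\ldots)$ for all $t$.*

For $n\in\mathbb{Z}$, let $\mathcal{G}_n:=\sigma(\varepsilon_i,\ i\le n)$ and $\mathcal{G}_n^+:=\sigma(\varepsilon_i,\ i>n)$. We measure dependence by the second-order L-mixing coefficients of [10]:

$$\gamma(\tau):=\big\|X_0-E[X_0|\mathcal{G}^+_{-\tau}]\big\|_2,\quad\tau\in\mathbb{N},\qquad\Gamma:=\sum_{\tau=0}^\infty\gamma(\tau).$$

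In particular, $\gamma(0)=\|X_0-EX_0\|_2$.

**Example 2.4** (cf. Example 2.4 of [1]). Take $d=m=1$, $H(\theta,x)=L(\theta+x)$ and i.i.d. standard Gaussian data. Then $\overline\theta^\lambda_t-\theta^\lambda_t=\lambda L\sum_{j<t}(1-\lambda L)^jX_{t-j}$. Hence

$$\sup_t\|\theta^\lambda_t-\overline\theta^\lambda_t\|_2=\sqrt{\frac{\lambda L}{2-\lambda L}}\quad\text{for }\lambda<2/L,$$

and the supremum is infinite for $\lambda\ge2/L$. So the order $\sqrt\lambda$ in the next theorem is optimal.

**Theorem 2.5.** *Let Assumptions 2.1, 2.2 and 2.3 hold, and let $X$ be conditionally L-mixing of order $(2,4)$ with respect to $(\mathcal{G}_t,\mathcal{G}_t^+)$. Then $\Gamma<\infty$ and, for all $0<\lambda\le2/(\mu+L)$,*

$$\|\theta^\lambda_t-\overline\theta^\lambda_t\|_2\le\frac{20L^2}{\mu^{3/2}}\sqrt{\gamma(0)\,\Gamma\,\lambda},\qquad t\in\mathbb{N}.\tag{4}$$

*Estimate (4) remains valid if conditional L-mixing is replaced by the weaker hypothesis $\Gamma<\infty$.*

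This contains Theorem 2.5 of [1], whose bound is $C^\circ\sqrt\lambda|\ln\lambda|^{3/2}$. No range of $\lambda$ is given there, but one is needed: in Example 2.4 that bound fails at $\lambda=1$ and for $\lambda\ge2/L$. Estimate (4) implies it on $(0,\lambda_0]$ for every $\lambda_0<\min(1,2/L)$. Indeed, $|\ln\lambda|\ge|\ln\lambda_0|>0$ on this interval, and we may decrease $\mu$ until $\lambda_0\le2/(\mu+L)$.

The consequence for sampling is stated in the Wasserstein distance $W_2$.

**Corollary 2.6.** *Let Assumptions 2.1, 2.2 and 2.3 hold, with $\Gamma<\infty$ and $\theta_0\in L^2$. There are $c_1,c_2>0$ such that, for $0<\epsilon\le1/e$,*

$$W_2(\mathrm{Law}(\theta^\lambda_t),\pi)\le\epsilon\quad\text{whenever}\quad\lambda=c_1\epsilon^2\ \text{ and }\ t\ge c_2\epsilon^{-2}\ln(1/\epsilon).$$

**Remark 2.7.** The proof in [1] restarts the averaged scheme on blocks of length $\lfloor1/\lambda\rfloor$. It then combines exponential moment bounds, localization to balls and a maximal inequality for conditionally L-mixing processes. The published version [2] obtains the rate $\lambda^{1/2-1/p}$ for even $p\ge4$, assuming moments and conditional L-mixing of all orders.

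Non-convex potentials are treated in the Wasserstein-1 distance in [7] and [14], and the order $\sqrt\lambda$ already appears in [7]. Zheng and Lamperski [14] avoid the maximal inequality and use the same quantity $\Gamma$ as we do. They pass through two families of partially averaged recursions to get an $L^1$ bound of order $\Gamma\lambda\sqrt t\,e^{L\lambda t}$, and need a further argument for uniformity in time. The proof below involves only the two processes (1) and (2), and is uniform in time from the outset.

**Remark 2.8.** Several ideas used below come from earlier work. Conditioning on an earlier iterate is standard for dependent noise, see [9, 4, 13]. With a single lag it costs a mixing-time factor. Summing over all lags avoids this loss, in the spirit of the Poisson equation and perturbed Lyapunov function methods [3, 11]. Proving a crude uniform bound first and feeding it back into the recursion is the strategy of [12]. Lemma 3.2 is essentially the computation behind Lemma 4.7 of [1], and Lemma 4.1 is classical. We prove both in full.

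## 3 Conditional L-mixing

Assumptions 2.1 and 2.3 are in force in this section. Shift invariance gives

$$\big\|X_t-E[X_t|\mathcal{G}_s^+]\big\|_2=\gamma(t-s),\qquad s\le t.$$

As $\tau\to\infty$, the sigma-fields $\mathcal{G}^+_{-\tau}$ increase and generate $\sigma(\varepsilon_i,\ i\in\mathbb{Z})$. Hence $\gamma$ is nonincreasing, and $\gamma(\tau)\to0$ by martingale convergence. Monotonicity yields $\gamma(\tau)\le\Gamma/\tau$ for $\tau\ge1$.

Conditional L-mixing was introduced in [6]. We need only one part of its definition, as given in [1]. For $\tau\ge1$, put

$$\gamma_2^0(\tau,X):=\sup_{t\ge\tau}E^{1/2}\Big[\big|X_t-E[X_t|\mathcal{G}^+_{t-\tau}\vee\mathcal{G}_0]\big|^2\,\Big|\,\mathcal{G}_0\Big].$$

Conditional L-mixing of order $(2,4)$ requires, among other things, that $\Gamma_2^0(X):=\sum_{\tau\ge1}\gamma_2^0(\tau,X)$ belong to $L^4$. The first lemma serves only to translate this hypothesis into $\Gamma<\infty$.

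**Lemma 3.1.** *We have $\Gamma\le\gamma(0)+E\Gamma_2^0(X)$.*

*Proof.* Fix $t\ge\tau\ge1$ and set

$$W:=E[X_t|\mathcal{G}_0^+]-E[X_t|\mathcal{G}^+_{t-\tau}],\qquad\mathcal{A}:=\mathcal{G}^+_{t-\tau}\vee\mathcal{G}_0.$$

Since $\mathcal{G}^+_{t-\tau}\subset\mathcal{G}_0^+$, orthogonality gives $E\langle W,X_t\rangle=\|W\|_2^2=\gamma(\tau)^2-\gamma(t)^2$. Since $\mathcal{G}_0$ is independent of $\mathcal{G}_0^+$, we have $E[W|\mathcal{A}]=E[W|\mathcal{G}^+_{t-\tau}]=0$ and $E[|W|^2|\mathcal{G}_0]=\|W\|_2^2$. The Cauchy–Schwarz inequality conditional on $\mathcal{G}_0$ now yields

$$\|W\|_2^2=E\big\langle W,X_t-E[X_t|\mathcal{A}]\big\rangle\le\|W\|_2\,E\gamma_2^0(\tau,X).$$

Letting $t\to\infty$ gives $\gamma(\tau)\le E\gamma_2^0(\tau,X)$. Sum over $\tau\ge1$. □

Denote the observation error by $G(\theta,x):=H(\theta,x)-h(\theta)$. It is $2L$-Lipschitz in $\theta$.

**Lemma 3.2.** *If $s\le t$ are integers and $\vartheta\in L^2$ is $\mathcal{G}_s$-measurable, then*

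$$\big\|E[G(\vartheta,X_t)|\mathcal{G}_s]\big\|_2\le2L\gamma(t-s).$$

*Proof.* Let $Y:=E[X_t|\mathcal{G}_s^+]$ and $\tilde h(\theta):=EH(\theta,Y)$. Then $|\tilde h(\theta)-h(\theta)|\le LE|Y-X_t|\le L\gamma(t-s)$ for every $\theta$. As $Y$ is independent of $\mathcal{G}_s$,

$$E[G(\vartheta,X_t)|\mathcal{G}_s]=E[H(\vartheta,X_t)-H(\vartheta,Y)|\mathcal{G}_s]+\big(\tilde h(\vartheta)-h(\vartheta)\big).$$

Each of the two terms has $L^2$ norm at most $L\gamma(t-s)$. □

## 4 Stability of the recursive schemes

**Lemma 4.1.** *Let Assumptions 2.1 and 2.2 hold and let $0<\lambda\le2/(\mu+L)$. Then $\mu\lambda\le1$, and the map $\theta\mapsto\theta-\lambda h(\theta)$ is $(1-\mu\lambda)$-Lipschitz.*

*Proof.* The first claim follows from $\mu\le L$. If $U$ is smooth, the Jacobian $I-\lambda\nabla^2U$ is symmetric with eigenvalues in $[1-L\lambda,1-\mu\lambda]$, and $1-L\lambda\ge-(1-\mu\lambda)$. For general $U$, mollify, which preserves $\mu$ and $L$, and pass to the limit. □

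*Proof of Theorem 2.5.* By Lemma 3.1, it suffices to prove (4) when $\Gamma<\infty$. By independence and Tonelli's theorem, we may treat $\theta_0,\xi_1,\xi_2,\ldots$ as arbitrary fixed vectors. We drop the superscript $\lambda$. Now $\overline\theta_t$ is deterministic, and $\theta_t$ is $\mathcal{G}_t$-measurable and square-integrable.

For $t\ge0$, put $\Delta_t:=\theta_t-\overline\theta_t$ and $D_{t+1}:=G(\theta_t,X_{t+1})$. For $t<0$, put $\Delta_t:=0$. We must bound $S:=\sup_t\|\Delta_t\|_2$. Subtracting (2) from (1) gives $\Delta_0=0$ and

$$\Delta_{t+1}=\Delta_t-\lambda\big[h(\theta_t)-h(\overline\theta_t)\big]-\lambda D_{t+1},\qquad t\in\mathbb{N}.\tag{5}$$

*Step 1: the difference moves slowly.* Lemma 3.2 with both time indices equal to $t+1$ gives $\|D_{t+1}\|_2\le2L\gamma(0)$. By (5) and Lemma 4.1,

$$\|\Delta_{t+1}\|_2\le(1-\mu\lambda)\|\Delta_t\|_2+2L\gamma(0)\lambda,$$

so $S\le2L\gamma(0)/\mu<\infty$. In particular, we may assume $\gamma(0)>0$. Using (5) again,

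$$\|\Delta_{t+1}-\Delta_t\|_2\le\lambda\big(LS+2L\gamma(0)\big)\le B\lambda,\quad t\in\mathbb{Z},\qquad\text{where }B:=\frac{4L^2\gamma(0)}{\mu}.\tag{6}$$

*Step 2: the difference is almost orthogonal to the observation error.* Let $t,j\in\mathbb{N}$. The variable $\vartheta:=\overline\theta_t+\Delta_{t-j}$ is $\mathcal{G}_{t-j}$-measurable, and $\|\theta_t-\vartheta\|_2\le jB\lambda$ by (6). Replace $\theta_t$ by $\vartheta$ in $D_{t+1}$ and apply Lemma 3.2:

$$\big\|E[D_{t+1}|\mathcal{G}_{t-j}]\big\|_2\le2L\big(\gamma(j+1)+jB\lambda\big).\tag{7}$$

Set $\eta:=\sqrt{B\Gamma\lambda}$ and $J:=\lfloor\Gamma/\eta\rfloor$. Then $JB\lambda\le\eta$ and $\gamma(J+1)\le\Gamma/(J+1)\le\eta$. Write

$$\Delta_t=\Delta_{t-J}+\sum_{j=0}^{J-1}(\Delta_{t-j}-\Delta_{t-j-1}).$$

The first term is $\mathcal{G}_{t-J}$-measurable with norm at most $S$. The $j$th summand is $\mathcal{G}_{t-j}$-measurable with norm at most $B\lambda$. Conditioning term by term, and using Cauchy–Schwarz and (7), we get

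$$\begin{aligned}\big|E\langle\Delta_t,D_{t+1}\rangle\big|&\le2LS\big(\gamma(J+1)+JB\lambda\big)+2LB\lambda\sum_{j=0}^{J-1}\big(\gamma(j+1)+jB\lambda\big)\\&\le4LS\eta+2L\big(B\Gamma\lambda+(JB\lambda)^2\big)\\&\le4L\eta(S+\eta).\end{aligned}\tag{8}$$

*Step 3: expanding the square.* By (5), Assumption 2.2, (6) and (8),

$$\begin{aligned}\|\Delta_{t+1}\|_2^2&=\|\Delta_t\|_2^2+2E\langle\Delta_t,\Delta_{t+1}-\Delta_t\rangle+\|\Delta_{t+1}-\Delta_t\|_2^2\\&\le(1-2\mu\lambda)\|\Delta_t\|_2^2+8L\lambda\eta(S+\eta)+B^2\lambda^2.\end{aligned}$$

The first term on the right is at most $(1-\mu\lambda)S^2$. Taking the supremum over $t$ and using $S<\infty$, we obtain

$$\mu S^2\le8L\eta(S+\eta)+B^2\lambda.$$

Since $\gamma(0)\le\Gamma$, we have $B^2\lambda=B\eta^2/\Gamma\le4L^2\eta^2/\mu$. With $b:=L\eta/\mu\ge\eta$, it follows that $S^2\le8bS+12b^2$. Hence

$$S\le10b=\frac{20L^2}{\mu^{3/2}}\sqrt{\gamma(0)\Gamma\lambda}.\qquad\square$$

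*Proof of Corollary 2.6.* We use Theorem 1 of [8]. If $U$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $\lambda\le2/(\mu+L)$, it gives

$$W_2(\mathrm{Law}(\overline\theta^\lambda_t),\pi)\le(1-\mu\lambda)^tw_0+2(L/\mu)\sqrt{d\lambda},\qquad w_0:=W_2(\mathrm{Law}(\theta_0),\pi).$$

Adding (4) yields $W_2(\mathrm{Law}(\theta^\lambda_t),\pi)\le e^{-\mu\lambda t}w_0+C\sqrt\lambda$, with $C>0$ independent of $\lambda$ and $t$. Take $c_1:=\min\{2/(\mu+L),1/(4C^2)\}$ and $c_2:=(1+\ln(1+2w_0))/(\mu c_1)$. Then each of the two terms is at most $\epsilon/2$. □

**Remark 4.2.** When (3) holds with a constant $a>0$, there is an even shorter alternative to Steps 1–3. It uses the noise-averaging device of [5] and of the earlier work credited there.

Let $\lambda\le\min(1,2a)$ and fix $\theta_0$ and $\xi$ as before. Expanding the square and using (3) shows that each map $\theta\mapsto\theta-\lambda H(\theta,x)$ is $(1-a\lambda)$-Lipschitz. Put

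$$Z_s:=G(\overline\theta_{s-1},X_s),\qquad u_t:=\lambda\sum_{s=1}^t(1-\lambda)^{t-s}Z_s.$$

Lemma 3.2 gives $|E\langle Z_s,Z_r\rangle|\le4L^2\gamma(0)\gamma(|s-r|)$. Summing these covariances gives $\|u_t\|_2^2\le8L^2\gamma(0)\Gamma\lambda$. The process $v_t:=\Delta_t+u_t$ starts from $0$ and satisfies

$$v_{t+1}=v_t-\lambda\big[H(\overline\theta_t+v_t-u_t,X_{t+1})-H(\overline\theta_t,X_{t+1})\big]-\lambda u_t.$$

Hence $|v_{t+1}|\le(1-a\lambda)|v_t|+\lambda(L+1)|u_t|$, and therefore

$$\|\Delta_t\|_2\le\Big(1+\frac{L+1}{a}\Big)L\sqrt{8\gamma(0)\Gamma\lambda},\qquad t\in\mathbb{N}.$$
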